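# A smoothed analysis of agnostic active learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the agnostic active learning algorithm of Dasgupta, Hsu, and Monteleoni, with no modification, has polylogarithmic smoothed label complexity for every hypothesis class of finite VC dimension $d$ and every data distribution. The smoothing adds randomly placed, randomly labeled items with Zipf-like frequencies and expected total mass at most $\sigma$. It does not depend on the class. With probability $0.99$, the algorithm reaches excess error $\varepsilon$ on the smoothed distribution using $\tilde O(d^5/\sigma^2)$ labels, where $\varepsilon$ enters only through logarithms. Neither the noise rate nor the disagreement coefficient appears. For any nontrivial class, small $\sigma$, and $\varepsilon\le\sigma$, the factor $1/\sigma^2$ is necessary, and supervised learning in the same model can require $\Omega(1/(\sigma\varepsilon))$ labels. The upper bound also holds for random power-law populations in which a $\sigma$ fraction of the items carry random labels.

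## Introduction

The main attraction of active learning is the prospect of exponential savings. A threshold on the line can be learned to error $\varepsilon$ from about $\log(1/\varepsilon)$ well-chosen labels, whereas about $1/\varepsilon$ random ones are needed. One would like the same for a general hypothesis class and for data that no hypothesis fits perfectly.

Dasgupta, Hsu, and Monteleoni (2007) gave an algorithm for this general setting. When a point arrives, it fits the data once for each possible label of the point. If one fit is much better than the other, it infers the label, and otherwise it asks. With high probability, every inferred label is the one assigned by the best hypothesis $h^*$. On a stream of $m$ points, their bound on the number of requests is $\tilde O(\theta(\nu m+d))$. Here $\nu$ is the error of $h^*$, $d$ is the VC dimension, and $\theta$ is the disagreement coefficient.

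This bound gives exponential savings only if $\theta$ is small and $\nu$ is nearly zero. Each restriction reflects an obstacle that all algorithms face:

1. *Hidden regions.* If the class consists of intervals and every label so far is negative, a short positive interval could be anywhere. Finding it takes $\Omega(1/\varepsilon)$ labels.
2. *Near-ties.* If two distant hypotheses have almost the same error, choosing between them takes $\Omega(\nu^2/\varepsilon^2)$ labels.

Our main result is that a single small random perturbation removes both obstacles, for every VC class. Start from an arbitrary distribution and draw a sequence of points from it. Give each a random label, and give the $i$th a random probability mass of order $\sigma/(i\log^2 i)$. These are recurring items whose frequencies roughly follow Zipf's law. Adding them moves the distribution by at most $\sigma$ in expected total variation.

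On a stream of $m$ points from the perturbed distribution, with probability $0.99$, the algorithm requests

$$\tilde O(d^5/\sigma^2)\ \text{ labels, and its excess error is }\ \tilde O\big(d^3/(\sigma m)\big).$$

The $\tilde O$ notation hides logarithmic factors only. The algorithm is not told $\sigma$. As usual in smoothed analysis, both the error and the best hypothesis refer to the perturbed instance.

In the two examples it is easy to see why the perturbation helps. A recurring positive item gives the learner an interval that no tiny hidden interval can beat. Recurring items on which two tied hypotheses disagree will break the tie. The difficulty is that a general class can have hidden regions and ties at every scale, and moving the optimum away from one might move it into another.

We handle all of these at once through the *gap* of a point: the increase in the best achievable error when the point is forced to take its other label. We prove that after smoothing, the points with gap at most $t$ have mass $\tilde O(d^2t/\sigma)$. The proof has two steps:

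- An isolation lemma shows that nearly optimal hypotheses rarely disagree about the $n$ leading items.
- A leave-one-out argument transfers this to new points. If new points often had small gaps, then reinserting an item would often create such a disagreement.

The algorithm exploits this structure without help, because its threshold counts mistakes only on requested labels. Few requests keep the threshold small, and a small threshold keeps the requests few.

The same proof covers a second model, in which the entire distribution is a random power-law population with a little persistent label noise. We also give lower bounds. In the first model, the dependence on $\sigma$ and the stream length are optimal up to factors polynomial in $d$ and logarithms. On any distribution, smoothed or not, a gap bound of this kind is necessary for a streaming learner that infers labels reliably and makes few requests.

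## Related work

Selective sampling goes back to Cohn, Atlas, and Ladner (1994). Balcan, Beygelzimer, and Langford (2006) gave the first agnostic version, and Hanneke (2007) analyzed it using the disagreement coefficient. The two obstacles above are described by Dasgupta (2005) and Kääriäinen (2006).

Later algorithms improve on the disagreement coefficient (Zhang and Chaudhuri, 2014) or compete with the best learner for a given marginal (Price and Zhou, 2023). The worst case is now well understood (Hanneke and Yang, 2015; Hanneke, 2025). Its leading term is $d\nu^2/\varepsilon^2$, and many classes need $\Omega(1/\varepsilon)$ labels even without noise. For a fixed separable problem some asymptotic saving is always possible, but it need not be exponential (Balcan, Hanneke, and Vaughan, 2010).

Exponential savings with noise are known when a strong low-noise condition is combined with a small disagreement coefficient or capacity function (Hsu, 2010; Koltchinskii, 2010; Hanneke, 2011). Our Lemma 6 is an argument of that type, applied to the original algorithm. Puchkin and Zhivotovskiy (2021) replace the noise condition by an option to abstain, and retain a condition on disagreement. Gelbhart and El-Yaniv (2019) relate the disagreement coefficient to reliable prediction of $h^*$. What is new here is that the conditions on noise and on disagreement are both conclusions of the analysis.

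Smoothed analysis is due to Spielman and Teng (2004). Kalai, Samorodnitsky, and Teng (2009) applied it to learning under perturbed product distributions. Random long-tailed frequencies are a standard model of data (Pitman and Yor, 1997; Feldman, 2020).

That random weights isolate an optimum is the theme of Mulmuley, Vazirani, and Vazirani (1987) and Beier and Vöcking (2006). Caponnetto and Rakhlin (2006) prove a related stability property of empirical risk minimization. Random perturbations placed on data points also stabilize online learners (Block et al., 2022; Haghtalab et al., 2022; Voitovych et al., 2026). Our isolation lemma combines the density-shifting argument of Kalai and Vempala (2005) with the non-clashing teaching sets of Kuzmin and Warmuth (2007) and Kirkpatrick, Simon, and Zilles (2019).

## Preliminaries

### Learning framework and the algorithm

Let $\mathcal H$ be a class of functions $\mathcal X\to\{\pm1\}$ with VC dimension $1\le d<\infty$. By Sauer's lemma, the number $\mathcal S(\mathcal H,n)$ of its labelings of $n$ points is at most $(n+1)^d$. We make the usual measurability assumptions; countable $\mathcal H$ suffices. Logarithms written $\log$ are to base two.

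For a finite measure $\mu$ on $\mathcal X\times\{\pm1\}$, let $\mathrm{err}_\mu(h)=\mu\{(x,y):h(x)\ne y\}$. For a distribution $\mathcal D$, let $\mathcal D_{\mathcal X}$ be its marginal, let $\nu=\inf_{h\in\mathcal H}\mathrm{err}_{\mathcal D}(h)$, and let $h^*$ attain this infimum.

Attainment costs no generality. A VC class is totally bounded in $L_1(\mathcal D_{\mathcal X})$, so some minimizing sequence converges pointwise on a set of full measure. On that set, adjoining the limit to $\mathcal H$ creates no new labeling of any finite sample. It therefore affects neither the algorithm nor the gaps defined below.

Figure 1 recalls the algorithm. It keeps a list $\hat S$ of examples with inferred labels and a list $T$ of examples with requested labels. Their contents after $n$ points are $\hat S_n$ and $T_n$, and $\widehat{\mathrm{err}}_n(h)$ is the fraction of these $n$ examples on which $h$ errs. The subroutine $\mathrm{LEARN}(A,T)$ minimizes the number of mistakes on $T$ among hypotheses that fit $A$ exactly, or reports that none does. For a confidence parameter $\delta\in(0,1)$, set

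$$\beta_n^2=\frac4n\ln\frac{8(n^2+n)\,\mathcal S(\mathcal H,2n)^2}{\delta},\qquad \Delta_n(h,h')=\beta_n^2+\beta_n\Big(\sqrt{\widehat{\mathrm{err}}_n(h)}+\sqrt{\widehat{\mathrm{err}}_n(h')}\Big).$$

> **Algorithm 1**
>
> Start with $\hat S$ and $T$ empty. For $n=0,\dots,m-1$, on receiving $x_{n+1}$:
>
> 1. Compute $h_y=\mathrm{LEARN}(\hat S\cup\{(x_{n+1},y)\},T)$ for $y=\pm1$.
> 2. If for some $y$ either $h_{-y}$ does not exist, or $n\ge1$ and $\widehat{\mathrm{err}}_n(h_{-y})-\widehat{\mathrm{err}}_n(h_y)>\Delta_n(h_{+1},h_{-1})$, append $(x_{n+1},y)$ to $\hat S$.
> 3. Otherwise request the label and append the labeled point to $T$.
>
> Output $h_f=\mathrm{LEARN}(\hat S,T)$.

Figure 1: The algorithm of Dasgupta, Hsu, and Monteleoni (2007), with their threshold.

**Lemma 1** (Dasgupta, Hsu, and Monteleoni (2007), Corollary 1 and Lemma 3)**.** *On an i.i.d. stream from any $\mathcal D$, with probability at least $1-\delta$, the following holds for all $n\ge1$. The hypothesis $h^*$ is consistent with $\hat S_n$, and all $h,h'$ consistent with $\hat S_n$ satisfy*

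$$\mathrm{err}_{\mathcal D}(h)-\mathrm{err}_{\mathcal D}(h')\le\widehat{\mathrm{err}}_n(h)-\widehat{\mathrm{err}}_n(h')+\Delta_n(h,h').$$

### Gap coefficient

Step 2 of the algorithm estimates the following quantity.

**Definition 1.** *The* signed gap *of a point $x$ under $\mu$ is*

$$g_\mu(x)=\inf_{h:\,h(x)=-1}\mathrm{err}_\mu(h)-\inf_{h:\,h(x)=+1}\mathrm{err}_\mu(h),$$

*where $\inf\emptyset=\infty$. Its* gap *is $|g_\mu(x)|$.*

**Definition 2.** *For $m\ge2$, the* gap coefficient *of $\mathcal D$ is*

$$\kappa_m(\mathcal D)=\sup_{1/m\le t<1}\frac{\Pr_{x\sim\mathcal D_{\mathcal X}}[\,|g_{\mathcal D}(x)|\le t\,]}{t}.$$

If $h$ has excess error at most $t$, then every point where $h$ differs from $h^*$ has gap at most $t$. Put $K=\max\{1,\kappa_m(\mathcal D)\}$. Then for $t\ge1/m$,

$$\Pr_x\big[\exists h:\ \mathrm{err}_{\mathcal D}(h)\le\nu+t,\ h(x)\ne h^*(x)\big]\le Kt.\tag{1}$$

Hypotheses that differ from $h^*$ on mass at most $t$ have excess error at most $t$, so $K$ bounds the disagreement coefficient at these scales. Inequality (1) also says that nearly optimal hypotheses are close to $h^*$. A small gap coefficient thus excludes both obstacles.

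### Smoothed distributions

Fix $0<\sigma\le\eta\le1$, a weight $w_0\ge0$, and positive weights $w_1\ge w_2\ge\cdots$. We require that for some constant $a\ge1$ and all $1\le k\le n$,

$$w_n\le a\,w_{2n},\qquad nw_n\le a\,kw_k,\qquad w_0+\sum_{i>n}w_i\le\frac{a\eta}{\sigma}\log^2(2n)\cdot nw_n.\tag{2}$$

Throughout, $c$ denotes a constant that depends only on $a$ and may change from line to line.

**Definition 3.** *Let $\mathcal D$ be any distribution. Draw* items *$(u_1,z_1),(u_2,z_2),\dots$ i.i.d. from $\mathcal D$. Independently declare each index* noisy *with probability $\eta$, and replace $z_i$ by a fair random sign if $i$ is noisy. Let $E_1,E_2,\dots$ be independent exponential variables of mean one, and set*

$$\mu=w_0\mathcal D+\sum_{i\ge1}w_iE_i\,[u_i,z_i],$$

*where $[u,z]$ is a unit point mass. The* $\sigma$-smoothing *of $\mathcal D$ is $\tilde{\mathcal D}=\mu/Z$, where $Z$ is the total mass of $\mu$.*

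The smoothing is drawn once, and the learner then receives i.i.d. data from $\tilde{\mathcal D}$. We have two instances in mind.

*Small perturbation.* Take $w_0=\eta=1$ and $w_i=\sigma/(2i\log^2(2i))$. Grouping the indices between powers of two gives $\sum_{i\ge1}w_i\le\sigma$. So the expected total variation distance from $\mathcal D$ to $\tilde{\mathcal D}$ is at most $\sigma$, and (2) holds with $a=8$.

*Long-tailed population.* Take $w_0=0$, $\eta=\sigma$, and any nonincreasing weights within constant factors of $i^{-s}$, where $s>1$. Then (2) holds with $a$ depending on $s$ and those factors. Here all the data come from a power-law population drawn from $\mathcal D$, and each item's label has been flipped, once and for all, with probability $\sigma/2$.

## Selective sampling on smoothed distributions

We first prove the isolation lemma, then bound the gap coefficient of $\tilde{\mathcal D}$, and finally analyze Algorithm 1.

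### Bounds for near-ties

We need an isolation lemma that depends on the number of available labelings only logarithmically. It rests on a standard halving argument.

**Lemma 2.** *For any finite nonempty $V\subseteq\{\pm1\}^I$, there are sets $S(v)\subseteq I$ of size at most $\log|V|$ such that any two distinct $v,v'\in V$ differ somewhere on $S(v)\cup S(v')$.*

*Proof.* If $|V|=1$, use the empty set. Otherwise, split $V$ by a coordinate $i$ on which it is not constant. Apply induction to both parts, and add $i$ to the sets of the smaller part. □

A *Laplace* variable has density $\frac12e^{-|z|}$.

**Lemma 3.** *Let $I$ be finite, let $V\subseteq\{\pm1\}^I$ be nonempty, and let $F:V\to\mathbb R$ be arbitrary. Let $L=(L_i)_{i\in I}$ be independent Laplace variables, and let $w_i\ge w>0$ for $i\in I$. Put*

$$f_L(v)=F(v)-\tfrac12\sum_{i\in I}w_iL_iv_i.$$

*For $t>0$, the expected number of $v\in V$ with $f_L(v)<\min f_L+t$ is at most $\exp((2t/w)\log|V|)$.*

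*Proof.* Let $A_v$ be the set of $L$ for which $f_L(v)<\min f_L+t$. Let $b_v$ be the vector with entries $2tv_i/w_i$ on $S(v)$ and zero elsewhere.

We claim that the translates $A_v+b_v$ are disjoint. Suppose $L+b_v=L'+b_{v'}$ with $L\in A_v$, $L'\in A_{v'}$, and $v\ne v'$. Then

$$\begin{aligned}2t&>f_L(v)-f_L(v')+f_{L'}(v')-f_{L'}(v)\\&=\tfrac12\sum_iw_i(b_v-b_{v'})_i(v_i-v'_i)\\&=2t\sum_{i:\,v_i\ne v_i'}\big(\mathbb 1[i\in S(v)]+\mathbb 1[i\in S(v')]\big)\ \ge\ 2t,\end{aligned}$$

a contradiction.

Translation by $b_v$ changes the density of $L$ by a factor of at most $e^{\|b_v\|_1}$, and $\|b_v\|_1\le(2t/w)\log|V|$. Hence

$$\sum_v\Pr[L\in A_v]\le e^{(2t/w)\log|V|}\sum_v\Pr[L\in A_v+b_v]\le e^{(2t/w)\log|V|}.\qquad\square$$

### Bounds for the gap

We work with the unnormalized measure $\mu$ of Definition 3. Let $x\sim\mathcal D_{\mathcal X}$ be a new point, independent of the smoothing, and define

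$$\varphi(t)=\Pr_{\mu,x}[\,|g_\mu(x)|\le t\,].$$

Let $\mu_i$ be $\mu$ with item $i$ removed. Reinserting the item raises each error by at most $w_iE_i$. It raises the error by exactly that amount for hypotheses that mislabel $u_i$, and leaves the others unchanged. Therefore

$$|g_\mu(x)-g_{\mu_i}(x)|\le w_iE_i,\qquad g_\mu(u_i)=g_{\mu_i}(u_i)+w_iE_iz_i.\tag{3}$$

Points on which all of $\mathcal H$ agrees have infinite gap under every measure and play no role.

Write $G_i=|g_{\mu_i}(u_i)|$. Since $\mu_i$ is independent of item $i$, the variable $G_i$ has the same law as $|g_{\mu_i}(x)|$. Both are independent of $E_i$ and of whether $i$ is noisy. This gives two comparisons:

$$\varphi(w_i)\le e\cdot\mathbb E\,e^{-G_i/w_i},\qquad \Pr[G_i\le t]\le2\varphi(t+w_i).\tag{4}$$

For the first, (3) shows that $|g_\mu(x)|\le w_i$ forces $E_i\ge|g_{\mu_i}(x)|/w_i-1$. For the second, $|g_{\mu_i}(x)|\le t$ and $E_i\le1$ together force $|g_\mu(x)|\le t+w_i$, and $\Pr[E_i\le1]\ge1/2$.

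The next lemma is the core of the analysis.

**Lemma 4.** *Let $P_n=c\,d^2\log^3(2n)/\eta$, with $c$ sufficiently large. For all $n\ge1$ and $t\ge w_n$,*

$$\varphi(t)\le\frac{P_n}{n}\cdot\frac{t}{w_n}.$$

*Proof.* We first bound $\varphi(w_n)$ when $n\ge2$ is a power of two. Put $\ell=d\log(2n)\ge2$, so that $\mathcal H$ has at most $2^\ell$ labelings of $n$ points. Put $\tau=w_n/(2\ell)$ and

$$\mathcal H_\tau=\{h:\mathrm{err}_\mu(h)<\inf_{h'}\mathrm{err}_\mu(h')+\tau\}.$$

Let $I_k$ be the set of noisy indices that are at most $k$, with $I_{1/2}=\emptyset$. Let $U$ count the indices $i\in I_n$ such that two members of $\mathcal H_\tau$ disagree on $u_i$. We estimate $\mathbb EU$ from both sides.

*Upper bound.* For $1\le k\le n$, let $M_k$ be the number of labelings of $(u_i)_{i\in I_k}$ by $\mathcal H_\tau$. Condition on all the points $u_i$, on which indices are noisy, and on $(z_i,E_i)$ for $i\notin I_k$. The variables $L_i=E_iz_i$ for $i\in I_k$ are then independent and Laplace. Item $i$ contributes

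$$\tfrac12w_iE_i-\tfrac12w_iL_ih(u_i)$$

to $\mathrm{err}_\mu(h)$, and the first term is the same for all $h$.

Let $V$ be the set of labelings of $(u_i)_{i\in I_k}$ by $\mathcal H$. Let $F(v)$ be the infimum, over hypotheses with labeling $v$, of the error on the rest of $\mu$. A labeling $v$ is realized by $\mathcal H_\tau$ exactly when $f_L(v)<\min f_L+\tau$. By Lemma 3, the conditional expectation of $M_k-1$ is at most

$$e^{2\tau\ell/w_k}-1=e^{w_n/w_k}-1\le2w_n/w_k.\tag{5}$$

Next, let $R_k$ be the largest number of indices in $I_n$ on which two hypotheses can differ while agreeing on $I_k$. The first $n$ points, together with their noise indicators, are exchangeable, so we may regard their order as random. Pairs of hypotheses define at most $4^\ell$ disagreement sets among the noisy items. A set of size at least $r$ avoids the first $k$ positions with probability at most $e^{-rk/n}$. Thus $\Pr[R_k\ge r]\le4^\ell e^{-rk/n}$, and integration gives

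$$\mathbb ER_k\le(n/k)(\ell\ln4+1)\le2\ell n/k.\tag{6}$$

The last bound also holds for $k=1/2$, since $R_{1/2}\le n$.

Now choose representatives from $\mathcal H_\tau$ in stages. Begin with any one member. At stages $k=1,2,4,\dots,n$, add one member for each labeling of $I_k$ that is realized by $\mathcal H_\tau$ but not yet represented. Stage $k$ adds at most $M_k-1$ hypotheses. Each agrees on $I_{k/2}$ with an earlier representative, so it enlarges the set of disputed indices in $I_n$ by at most $R_{k/2}$. At the end, all labelings of $I_n$ by $\mathcal H_\tau$ are represented. Hence

$$U\le\sum_{k=1,2,4,\dots,n}(M_k-1)R_{k/2}.$$

The variable $R_{k/2}$ is fixed by the conditioning used in (5). So (5), (6), and (2) give

$$\mathbb EU\le\sum_{k=1,2,4,\dots,n}8\ell\,\frac{nw_n}{kw_k}\le8a\ell\log(2n).\tag{7}$$

*Lower bound.* Fix $n/2<i\le n$, so that $w_n\le w_i\le aw_n$. If $i$ is noisy and $|g_\mu(u_i)|<\tau$, then $i$ is counted in $U$. Condition on $\mu_i$, on $u_i$, and on $i$ being noisy. By (3), $|g_\mu(u_i)|<\tau$ holds when $L_i$ falls in an interval of length $2\tau/w_i$ whose center has absolute value $G_i/w_i$. The probability of this is at least

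$$\frac{\tau}{w_i}\,e^{-(G_i+\tau)/w_i}\ge\frac{e^{-G_i/w_i}}{2ea\ell}.$$

Take expectations, use the first part of (4) with $\varphi(w_i)\ge\varphi(w_n)$, and sum over $i$. This gives

$$\mathbb EU\ge\frac n2\cdot\frac{\eta\,\varphi(w_n)}{2e^2a\ell}.$$

Together with (7), we obtain $\varphi(w_n)\le32e^2a^2\ell^2\log(2n)/(\eta n)$.

*General $n$ and $t$.* Rounding $n$ down to a power of two shows that $\varphi(w_n)\le A_n/n$ for every $n$, where $A_n=64e^2a^2d^2\log^3(2n)/\eta$. The case $n=1$ is trivial. Given $t\ge w_n$, let $k=\lfloor nw_n/(at)\rfloor\le n$. If $k\ge1$, then (2) gives $w_k\ge nw_n/(ak)\ge t$, and so

$$\varphi(t)\le\frac{A_n}k\le\frac{2aA_nt}{nw_n}.$$

If $k=0$, the right-hand side exceeds one. □

Lemma 4 concerns a new point from $\mathcal D$. The learner also sees the items themselves, and their gaps depend on their own weights.

**Lemma 5.** *For all $n\ge1$,*

$$\mathbb E\,\mu\{(x,y):|g_\mu(x)|\le w_n\}\le\frac{c\,d^2\log^5(2n)}{\sigma}\,w_n.$$

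*Proof.* Write $t=w_n$. The part $w_0\mathcal D$ contributes $w_0\varphi(t)\le w_0P_n/n$. By (3), item $i$ contributes at most

$$C_i=w_i\,\mathbb E\big[E_i\,\mathbb 1[\,|G_i-w_iE_i|\le t\,]\big].$$

Suppose $i>n$, so that $w_i\le t$. The event in the indicator implies $G_i\le t(1+E_i)$. By (4) and Lemma 4, its probability given $E_i$ is at most $2\varphi(t(2+E_i))\le2(2+E_i)P_n/n$. Since $\mathbb E[E_i(2+E_i)]=4$, we get $C_i\le8w_iP_n/n$.

Suppose $i\le n$, so that $w_i\ge t$. Given $G_i$, the event confines $E_i$ to an interval of length $2t/w_i$, all of whose points are at least $G_i/w_i-1$. Since $ze^{-z}\le e^{-z/2}$,

$$C_i\le2t\sqrt e\;\mathbb E\,e^{-G_i/(2w_i)}.$$

Let $E'$ be an independent exponential variable of mean one. By (4) and Lemma 4,

$$\mathbb E\,e^{-G_i/(2w_i)}=\Pr[G_i\le2w_iE']\le2\,\mathbb E\,\varphi\big(w_i(1+2E')\big)\le6P_i/i.$$

Thus $C_i\le20tP_n/i$.

Summing all contributions and using the last part of (2), the expectation is at most

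$$8P_n\,\frac{a\eta}\sigma\log^2(2n)\,t+20P_n(1+\ln n)\,t.$$

The claim follows because $\eta\ge\sigma$. □

We can now bound the gap at all scales simultaneously.

**Theorem 1.** *Let $\mathcal H$ have VC dimension $d$, let $\mathcal D$ be any distribution, and let $\tilde{\mathcal D}$ be its $\sigma$-smoothing as in Definition 3, with weights satisfying (2). With probability at least $1-\delta$ over the smoothing, for all $t\in(0,1]$,*

$$\Pr_{x\sim\tilde{\mathcal D}_{\mathcal X}}\big[\,|g_{\tilde{\mathcal D}}(x)|\le t\,\big]\le\frac{c\,d^2}{\sigma\delta}\,\log^7\!\Big(\frac2{\delta t}\Big)\cdot t.$$

*In particular, $\kappa_m(\tilde{\mathcal D})\le c\,d^2\log^7(2m/\delta)/(\sigma\delta)$ for all $m\ge2$.*

*Proof.* For each $j\ge0$, apply Markov's inequality to Lemma 5 with $n=2^j$ and failure probability $\delta/(4(j+1)^2)$. With probability at least $1-\delta/2$, for all $j$,

$$\mu\{|g_\mu|\le w_{2^j}\}\le\frac{c\,d^2(j+1)^7}{\sigma\delta}\,w_{2^j}.\tag{8}$$

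Also $Z\ge w_1E_1$, and $\mathbb EZ\le2aw_1/\sigma$ by (2). So with probability at least $1-\delta/2$,

$$\delta w_1/4\le Z\le8aw_1/(\sigma\delta).$$

Assume both events. The probability to be bounded equals $\mu\{|g_\mu|\le Zt\}/Z$.

If $Zt>w_1$, then $8at/(\sigma\delta)>1$ and there is nothing to prove. Otherwise let $j$ be the largest integer with $w_{2^j}\ge Zt$. By (2),

$$w_{2^j}\le aw_{2^{j+1}}<aZt\qquad\text{and}\qquad2^j\le\frac{aw_1}{w_{2^j}}\le\frac{4a}{\delta t}.$$

Substituting these into (8) and dividing by $Z$ completes the proof. □

### Label complexity analysis

The next lemma holds for every distribution. It uses the fact that a hypothesis consistent with $\hat S_n$ can err only on $T_n$, so that $\Delta_n$ is controlled by the number of requests, however large $\nu$ may be.

**Lemma 6.** *Run Algorithm 1 on $m\ge2$ i.i.d. points from any distribution $\mathcal D$. Let $K=\max\{1,\kappa_m(\mathcal D)\}$ and $B=m\beta_m^2=O(d\log(2m/\delta))$. With probability at least $1-2\delta$, all inferred labels agree with $h^*$, the number of requests is at most*

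$$Q=576\,K^2B\ln^2(em),$$

*and $\mathrm{err}_{\mathcal D}(h_f)\le\nu+72KB\ln(em)/m$.*

*Proof.* Assume the event of Lemma 1, and put $t_n=3\sqrt{BQ}/n$. Suppose $|T_n|\le Q$ for some $1\le n\le m$. We have $\beta_n^2\le B/n$ and $B\le Q$. So all $h,h'$ consistent with $\hat S_n$ satisfy

$$\Delta_n(h,h')\le\big(B+2\sqrt{BQ}\big)/n\le t_n.$$

Suppose further that the label of $x_{n+1}$ is requested, and let $y=h^*(x_{n+1})$. The hypothesis $h^*$ is feasible in the call that produces $h_y$, and the test in Step 2 has failed. Hence

$$\widehat{\mathrm{err}}_n(h_{-y})\le\widehat{\mathrm{err}}_n(h_y)+t_n\le\widehat{\mathrm{err}}_n(h^*)+t_n.$$

Lemma 1 gives $\mathrm{err}_{\mathcal D}(h_{-y})\le\nu+2t_n$, and therefore $|g_{\mathcal D}(x_{n+1})|\le2t_n$.

Let $J$ count the $n\in\{1,\dots,m-1\}$ with $|g_{\mathcal D}(x_{n+1})|\le2t_n$. The $t_n$ are deterministic and at least $1/m$. So $J$ is a sum of independent indicators, with

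$$\mathbb EJ\le6K\sqrt{BQ}\,\ln(em)=Q/4.$$

Thus $\mathbb Ee^J\le e^{(e-1)Q/4}\le e^{Q/2}$. With probability at least $1-\delta$, we then have $J\le Q/2+\ln(1/\delta)\le Q-1$.

Assume this event too. If $|T_k|\le Q$ for all $k\le n$, then every request at steps $2,\dots,n+1$ is counted in $J$, so $|T_{n+1}|\le1+J\le Q$. By induction, $|T_m|\le Q$.

Finally, $\widehat{\mathrm{err}}_m(h_f)\le\widehat{\mathrm{err}}_m(h^*)$. So Lemma 1 gives $\mathrm{err}_{\mathcal D}(h_f)\le\nu+t_m$, and $t_m=72KB\ln(em)/m$. □

Our main result follows.

**Theorem 2.** *Let $\mathcal H$ have VC dimension $d$, let $\mathcal D$ be any distribution, and let $\tilde{\mathcal D}$ be its $\sigma$-smoothing as in Definition 3, with weights satisfying (2). Let $\nu$ and $h^*$ refer to $\tilde{\mathcal D}$. Run Algorithm 1 on $m\ge2$ i.i.d. points from $\tilde{\mathcal D}$, and write $\Lambda=\log(2m/\delta)$. With probability at least $1-3\delta$ over the smoothing and the stream:*

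1. *The algorithm requests at most $c\,d^5\Lambda^{17}/(\sigma\delta)^2$ labels, and it labels every other point exactly as $h^*$ does.*
2. *Its output satisfies $\mathrm{err}_{\tilde{\mathcal D}}(h_f)\le\nu+c\,d^3\Lambda^9/(\sigma\delta m)$.*
3. *Its output differs from $h^*$ on $\tilde{\mathcal D}_{\mathcal X}$-mass at most $c\,d^5\Lambda^{16}/((\sigma\delta)^2m)$.*

*Proof.* Condition on a smoothing for which the conclusion of Theorem 1 holds, so that $K\le c\,d^2\Lambda^7/(\sigma\delta)$. Parts 1 and 2 are Lemma 6 applied to $\tilde{\mathcal D}$. Part 3 follows from (1) with $t=72KB\ln(em)/m$. □

For constant $\delta$, excess error $\varepsilon$ is therefore reached with $m=\tilde O(d^3/(\sigma\varepsilon))$ unlabeled points and $\tilde O(d^5/\sigma^2)$ labels. Since the algorithm is unchanged, it keeps its original guarantees on all other distributions.

The theorem also has a computational consequence. Dasgupta, Hsu, and Monteleoni asked for consistent active learners that solve only tractable optimization problems. On smoothed distributions of fixed dimension, their own algorithm reduces to a nearly linear number of noise-free problems.

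**Corollary 1.** *On the event of Theorem 2, Algorithm 1 can be implemented with $m\,(c\,d\Lambda/(\sigma\delta))^{O(d)}$ calls to a procedure that finds a hypothesis consistent with a given sample or reports that there is none.*

*Proof.* To compute $\mathrm{LEARN}(A,T)$, list the labelings of $T$ by hypotheses consistent with $A$, extending them one point at a time. At most $(|T|+1)^d$ labelings survive each step, so $O((|T|+1)^{d+1})$ calls suffice. There are $2m+1$ such computations, and Theorem 2 bounds $|T|$. □

For linear separators, each call is a linear program. For fixed $d$, $\sigma$, and $\delta$, the algorithm solves $\varepsilon^{-1-o(1)}$ of them. Without smoothing, finding an $\varepsilon$-optimal separator takes time $\varepsilon^{-\Omega(d)}$ under the $k$-SUM conjecture (Munteanu, Omlor, and Phillips, 2026).

## Lower bounds

We first show that a small gap coefficient is necessary for the guarantee in part 1 of Theorem 2. Consider learners that must request or infer each label when the point arrives. Call such a learner *$\delta$-reliable* if, on every distribution $\mathcal D$, with probability at least $1-\delta$ it never infers a label $y$ at a point $x$ with $y\,g_{\mathcal D}(x)<0$. By Lemma 1, Algorithm 1 is $\delta$-reliable.

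**Theorem 3.** *If $\delta\le1/22$, then on $m\ge2$ points from any distribution $\mathcal D$, every $\delta$-reliable learner requests at least $\kappa_m(\mathcal D)/4$ labels in expectation.*

*Proof.* Fix $t\in[1/m,1)$ and let $n=\lceil1/t\rceil-1$, so that $1/(2t)\le n<1/t\le m$. Let $p_k(x,y)$ be the probability that the learner infers $y$ when shown $x$ after $k-1$ examples from $\mathcal D$.

Suppose $|g_{\mathcal D}(x)|\le t$. Put $\alpha=1/(n+1)$ and $\mathcal D'=(1-\alpha)\mathcal D+\alpha[x,-y]$. Then

$$y\,g_{\mathcal D'}(x)\le(1-\alpha)t-\alpha<0.$$

Under $\mathcal D'$, the first draw from the added mass occurs at step $k\le n$ with probability $\alpha(1-\alpha)^{k-1}\ge\alpha/e$. Given this, the earlier examples are i.i.d. from $\mathcal D$. Reliability on $\mathcal D'$ therefore implies

$$\sum_{k\le n}p_k(x,y)\le e\delta(n+1)\le n/4.$$

This holds for both values of $y$. So under $\mathcal D$, the expected number of requests in the first $n$ steps is at least $(n/2)\Pr[|g_{\mathcal D}(x)|\le t]\ge\Pr[|g_{\mathcal D}(x)|\le t]/(4t)$. □

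Combined with Lemma 6, this shows that if any such learner makes $q$ requests in expectation on $\mathcal D$, then Algorithm 1 makes $\tilde O(d(1+q)^2)$ with high probability. No smoothing is needed for this comparison.

Next we show that the small perturbation leaves supervised learning expensive. Call $\mathcal H$ *nontrivial* if it has two hypotheses that agree at one point and differ at another.

**Theorem 4.** *Let $\mathcal H$ be nontrivial, and let $0<\varepsilon\le\sigma\le1/160$. Suppose a learner sees $m$ points and requests at most $q$ labels. Suppose that for every $\mathcal D$, under the small perturbation of size $\sigma$, it outputs a classifier (not necessarily in $\mathcal H$) with excess error at most $\varepsilon$ with probability at least $2/3$. Then $q=\Omega(1/\sigma^2)$ and $m=\Omega(1/(\sigma\varepsilon))$.*

*Proof.* Let $h,h'$ agree at $x'$ and differ at $x$. Put $p=\varepsilon/(10\sigma)$ and $\gamma=40\sigma\le1/4$. Let $\mathcal D_\pm$ give mass $p$ to $x$, with mean label $\pm\gamma$, and mass $1-p$ to $(x',h(x'))$.

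The added measure has the same law for both signs. By Markov's inequality, with probability at least $0.9$ its total mass is at most $20\sigma\le1/8$ and its mass at $x$ is at most $20\sigma p=\gamma p/2$. Fix such a measure.

The more likely label at each point is then unchanged, so one of $h,h'$ is the best of all classifiers. A classifier with the wrong label at $x$ has excess error at least $(\gamma p/2)/(9/8)>\varepsilon$. The learner must therefore determine the sign.

The two smoothed distributions have the same marginal, which gives $x$ mass at most $2p$. They differ only in the probability of a positive label at $x$. These two probabilities lie in $[5/16,11/16]$ and differ by at most $\gamma$, so one label at $x$ has relative entropy at most $5\gamma^2$. By the chain rule, the relative entropy between the two laws of the learner's observations is at most $5\gamma^2\min\{q,2pm\}$.

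If this is at most $0.08$, Pinsker's inequality shows that the learner gets a uniformly random sign wrong with probability at least $0.4$. Since $0.9\cdot0.4>1/3$, that is impossible. Hence $\min\{q,2pm\}=\Omega(1/\sigma^2)$, which gives both bounds. □

A supervised learner pays for all $m$ labels. So for fixed $d$ and $\sigma\le1/160$, the smoothed label complexities of active and supervised learning are exponentially far apart for every nontrivial VC class.

Finally, it matters that the smoothing changes the marginal. Suppose instead that $\tilde{\mathcal D}=(1-\sigma)\mathcal D+\sigma\mathcal Q$ with $\sigma\le1/4$, where $\mathcal Q$ has marginal $\mathcal D_{\mathcal X}$ and is chosen without knowing the labels. Take the class of singletons on $N$ equally likely points, with a random noise-free target. The target remains optimal, and every other classifier has excess error at least $1/(2N)$. Labels from $\tilde{\mathcal D}$ can be simulated from noise-free labels and $\mathcal Q$, so finding the target still takes $\Omega(N)$ requests.

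## Conclusion and future work

We have shown that, for every VC class, the two obstacles to exponential savings in agnostic active learning disappear under an arbitrarily small random perturbation with long-tailed frequencies. An existing algorithm realizes the savings without knowing that the perturbation is there.

Our guarantees concern the best member of $\mathcal H$ under the smoothed distribution. On the original distribution, the small perturbation costs an additional $O(\sigma)$ in expected excess error, so the worst-case lower bounds are not contradicted. A learner allowed to leave $\mathcal H$ can sometimes get below error $\nu$ by memorizing frequent items. That does not identify $h^*$, and by Theorem 4 it does not help in general.

We have not optimized the powers of $d$ or of the logarithms, and the right dependence on $d$ is open. It would also be useful to replace point masses by small clusters, which are a better model of near-duplicates in continuous data. Lastly, Corollary 1 is exponential in $d$. We do not know whether a similar perturbation, combined with natural assumptions on the marginal, makes agnostic active learning of linear separators tractable in high dimension.

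## References

Balcan, M.-F.; Beygelzimer, A.; and Langford, J. 2006. Agnostic active learning. In *ICML*.

Balcan, M.-F.; Hanneke, S.; and Vaughan, J. W. 2010. The true sample complexity of active learning. *Machine Learning* 80.

Beier, R., and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing* 35.

Block, A.; Dagan, Y.; Golowich, N.; and Rakhlin, A. 2022. Smoothed online learning is as easy as statistical learning. In *COLT*.

Caponnetto, A., and Rakhlin, A. 2006. Stability properties of empirical risk minimization over Donsker classes. *JMLR* 7.

Cohn, D.; Atlas, L.; and Ladner, R. 1994. Improving generalization with active learning. *Machine Learning* 15.

Dasgupta, S. 2005. Coarse sample complexity bounds for active learning. In *NIPS*.

Dasgupta, S.; Hsu, D.; and Monteleoni, C. 2007. A general agnostic active learning algorithm. In *NIPS*.

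Feldman, V. 2020. Does learning require memorization? A short tale about a long tail. In *STOC*.

Gelbhart, R., and El-Yaniv, R. 2019. The relationship between agnostic selective classification, active learning and the disagreement coefficient. *JMLR* 20.

Haghtalab, N.; Han, Y.; Shetty, A.; and Yang, K. 2022. Oracle-efficient online learning for smoothed adversaries. In *NeurIPS*.

Hanneke, S. 2007. A bound on the label complexity of agnostic active learning. In *ICML*.

Hanneke, S. 2011. Rates of convergence in active learning. *Annals of Statistics* 39.

Hanneke, S. 2025. Agnostic active learning is always better than passive learning. In *NeurIPS*.

Hanneke, S., and Yang, L. 2015. Minimax analysis of active learning. *JMLR* 16.

Hsu, D. 2010. *Algorithms for active learning*. PhD thesis, University of California, San Diego.

Kääriäinen, M. 2006. Active learning in the non-realizable case. In *ALT*.

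Kalai, A.; Samorodnitsky, A.; and Teng, S.-H. 2009. Learning and smoothed analysis. In *FOCS*.

Kalai, A., and Vempala, S. 2005. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences* 71.

Kirkpatrick, D.; Simon, H.; and Zilles, S. 2019. Optimal collusion-free teaching. In *ALT*.

Koltchinskii, V. 2010. Rademacher complexities and bounding the excess risk in active learning. *JMLR* 11.

Kuzmin, D., and Warmuth, M. 2007. Unlabeled compression schemes for maximum classes. *JMLR* 8.

Mulmuley, K.; Vazirani, U.; and Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7.

Munteanu, A.; Omlor, S.; and Phillips, J. 2026. Hardness of high-dimensional linear classification. arXiv:2603.19061.

Pitman, J., and Yor, M. 1997. The two-parameter Poisson–Dirichlet distribution derived from a stable subordinator. *Annals of Probability* 25.

Price, E., and Zhou, Y. 2023. A competitive algorithm for agnostic active learning. In *NeurIPS*.

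Puchkin, N., and Zhivotovskiy, N. 2021. Exponential savings in agnostic active learning through abstention. In *COLT*.

Spielman, D., and Teng, S.-H. 2004. Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. *Journal of the ACM* 51.

Voitovych, S.; Block, A.; Rakhlin, A.; and Shetty, A. 2026. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499.

Zhang, C., and Chaudhuri, K. 2014. Beyond disagreement-based agnostic active learning. In *NIPS*.
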